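\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Lag}{\mathbb L}
\newcommand{\Hd}{\mathbb H^2}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\bd}{\mathbf d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Identification of linear Granger causality\\ from the phases of multivariate long memory}
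\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phases of a multivariate long-memory time series can be estimated, but it has been unclear what they say about the action of one component on another. We show that, when the complex long-run covariance is nonsingular, the low-frequency parameters determine what a distorted recording reveals about linear Granger causality. A source satisfying Szeg\H{o}'s condition is observed through unknown componentwise filters, subsampling and additive noise. At frequency zero, each filter behaves like a nonzero gain or a fractional difference, and noise and aliasing are negligible. The Granger graph of the source must then satisfy explicit rank conditions. Conversely, for positive memory parameters and under H\"older and nondegeneracy conditions, every such graph can reproduce the observed spectrum exactly. Thus ARFIMA phases exclude no graph, any other phase forces a feedback loop, and almost all parameter values force the complete graph. The conclusions on paths and loops persist when the spectrum is close enough to a power law at a single scale. We also compute the limit of the causality measures at long horizons, for memory parameters above $1/2$, which covers partial sums of stationary series. For two series this causality is absent or reciprocal. Its stronger direction is set by the memory parameters and not by the sign of the phase.
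\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{0.6\baselineskip}

\section{Introduction}

Functional magnetic resonance imaging (fMRI) yields one long-memory time series per brain region. The coupling of these series at low frequencies defines an undirected connectivity graph \citep{AG16}, whose edges one would like to orient. The usual tool is the causality of \citet{Granger}. However, the neural signal is filtered by a hemodynamic response which varies between regions, it is sampled slowly, and noise is added. Such operations can create and remove Granger causality \citep{Seth,Solo,ADD}. We determine the causal information which survives them in the long-memory model with general phases.

Let $X=\{X(t),\,t\in\Z\}$ be a real process with $p\geq2$ components, indexed by $[p]=\{1,\dots,p\}$, and let $\Lag$ be the lag operator. For every process in this paper there is an integer $D\geq0$ such that $Y=(1-\Lag)^DX$ is centered and covariance stationary, with $\E[Y(t)Y(0)^\top]=\frac1{2\pi}\int_{-\pi}^\pi\rme^{\rmi t\lambda}f_Y(\lambda)\,\rmd\lambda$. The generalized spectral density of $X$ is $f(\lambda)=|1-\rme^{-\rmi\lambda}|^{-2D}f_Y(\lambda)$. We use two assumptions.
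\begin{enumerate}[label=(A-\arabic*)]
\item\label{A1} There are $\bd\in\R^p$ and a positive definite Hermitian matrix $\Theta$ such that $\lambda^{d_a+d_b}f_{ab}(\lambda)\to\Theta_{ab}$ as $\lambda\downarrow0$, for all $a,b\in[p]$.
\item\label{A2} The function $\log\det f$ is integrable on $(-\pi,\pi)$.
\end{enumerate}
The $d_a$ are the memory parameters. Writing $\Theta_{ab}=\Omega_{ab}\rme^{\rmi\phi_{ab}}$, with $\Omega_{ab}\geq0$, defines the phases $\phi_{ab}$. Assumption \ref{A2} is Szeg\H{o}'s condition: no combination of the components is perfectly predictable.

ARFIMA models have the phases $\phi^*_{ab}=-\pi(d_a-d_b)/2$, modulo $\pi$. To remove this contribution, put $(1-z)^{\bd}=\Diag((1-z)^{d_a})$ and
\begin{equation}\label{eq:g}
g(\lambda)=(1-\rme^{-\rmi\lambda})^{\bd}\,f(\lambda)\,(1-\rme^{\rmi\lambda})^{\bd},
\qquad
\Xi_{ab}=\Omega_{ab}\,\rme^{\rmi(\phi_{ab}-\phi^*_{ab})}.
\end{equation}
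Then \ref{A1} says that $g(0+)=\Xi$ and $g(0-)=\overline\Xi$, with $\Xi$ positive definite. Differencing or summing a component changes $\bd$, but neither $g$ nor $\Xi$. One converse statement will need more regularity.
\begin{enumerate}[label=(A-\arabic*),start=3]
\item\label{A3} For some $\beta,c_0>0$, $g(\lambda)=\Xi+O(\lambda^\beta)$ as $\lambda\downarrow0$, and $g\geq c_0I$ almost everywhere.
\end{enumerate}
When $\Theta$ is nonsingular, the model of \citet{AG24} satisfies \ref{A1} and the first half of \ref{A3}.

General phases have been estimated with Fourier methods by \citet{Robinson} and \citet{Baek}, and with quasi-analytic wavelets by \citet{AG24}. The last paper reports many departures from $\phi^*$ in fMRI data and leaves their interpretation open. On the modeling side, one-sided moving averages with power-law coefficients have the phases $\phi^*$. Other phases are obtained with two-sided filters or with oscillating coefficients \citep{Amblard,KP15,KP20}. A one-sided representation need not be the Wold representation, and it is the latter which governs prediction. \citet{IKP} study prediction for ARFIMA models with a common memory parameter. \citet{BYZ} show that joint forecasting can be beneficial for time-reversible fractional Brownian motions with distinct exponents.

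Granger graphs are studied by \citet{Eichler}, causality at a given horizon by \citet{DR} and \citet{DT}, and long-run causality by \citet{AlSadoon}. \citet{Gong} and \citet{Tank} recover causal structure from subsampled data, for finite-order autoregressions with non-Gaussian innovations. Our setting is semiparametric and uses second moments only.

The purpose of this paper is to show that the relevant object is the real matrix
\begin{equation}\label{eq:M}
M=JR^{-1},\qquad R=\mathrm{Re}\,\Xi,\quad J=\mathrm{Im}\,\Xi .
\end{equation}
Under \ref{A1}--\ref{A2}, the Granger graphs which can occur with given $(\bd,\Theta)$ are exactly those satisfying certain rank conditions on $M$ (Theorem~\ref{th:class}). The same conditions hold for the unobserved source of a recording, provided the distortions are mild at frequency zero. Under \ref{A3} and for positive memory, nothing more can be deduced about the graph from the recorded spectrum (Theorem~\ref{th:main}). Theorem~\ref{th:band} is a version without any limit at frequency zero. Theorem~\ref{th:horizon} gives the strength of the causal effects at long horizons, when the target has memory above $1/2$. To our knowledge these results are new.

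Several tools are borrowed. Factorizing a constant jump by a matrix power is classical for Riemann--Hilbert problems \citep{Vekua}; see \citet{BEV} for its use with block Toeplitz matrices. Our comparison of spectral factors and our extremal characterization are standard devices of complex interpolation \citep{CCRSW}, related to the continuity of spectral factorization \citep{Barclay}. For two series, the necessary condition is close to the one-sidedness theorem of \citet{Sims}, combined with Lindel\"of's theorem that a bounded analytic function has no jump on the boundary.

Section~\ref{sec:def} gives the definitions. Identification is treated in Section~\ref{sec:ident}, long horizons in Section~\ref{sec:horizon} and estimation in Section~\ref{sec:estim}. Section~\ref{sec:ex} discusses examples. The proofs are collected in the Appendix.

\section{Graphs associated with the multivariate process}\label{sec:def}

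The canonical basis of $\R^p$ is $(e_a)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $^*$ for the conjugate transpose of a matrix. Graphs are directed, have vertex set $[p]$, and have no arrow from a vertex to itself.

\subsection{The Granger graph}

For $T\subset[p]$, let $\cP_T$ be the closed linear span of $\{Y_b(t),\,b\in T,\,t\leq0\}$. It does not depend on $D$, because $(1-z)/(1-rz)\to1$ boundedly and almost everywhere on the circle as $r\uparrow1$. Let $a\in T$ and $h\geq1$. The variable $X_a(h)$ is a linear combination of $Y_a(1),\dots,Y_a(h)$, plus a combination of values of $X_a$ already known at time $0$. We denote by $v_{a|T}(h)$ the squared distance in $L^2$ from the first term to $\cP_T$. This is the error variance of the best linear forecast based on the past of the components in $T$. As in \citet{DT}, put
\[
F_{b\to a}(h)=\log\frac{v_{a|[p]\setminus\{b\}}(h)}{v_{a|[p]}(h)},\qquad b\neq a .
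\]
The \emph{Granger graph} of $X$ has the arrow $b\to a$ when $F_{b\to a}(1)>0$. Instantaneous correlation is unrestricted.

\subsection{Admissible graphs}

We first describe the matrix $M$.

\begin{lemma}\label{lem:K}
Let $\Xi$ be positive definite. Then $M$ is diagonalizable, with eigenvalues in $\rmi(-1,1)$. The matrix $K=\pi^{-1}\arctan M$ is real, and each of $K$ and $M$ is a polynomial in the other. There is a real invertible matrix $A$ such that $S=A^{-1}KA$ is antisymmetric and, for all $s\neq0$ with argument $\theta\in[-\pi/2,\pi/2]$,
\begin{equation}\label{eq:Sigma}
(s^KA)(s^KA)^*=\Sigma(\theta),\qquad\text{where}\quad\Sigma(\theta)=\rme^{2\rmi\theta K}\cos(\pi K)^{-1}R .
\end{equation}
Moreover $\Sigma(\pi/2)=\Xi$, $\Sigma(-\pi/2)=\overline\Xi$, and $s^{\pm K}$ is bounded on this half-plane.
\end{lemma}

For $B\subset[p]$, let $\cK(B)=\mathrm{span}\{M^me_b,\ b\in B,\ m\geq0\}$. It suffices to take $m<p$. Given a graph, let $B_a$ be the set of vertices $b\neq a$ which send no arrow to $a$.

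\begin{definition}
A graph is \emph{admissible} for $M$ if there is a real invertible matrix $C$ such that $(CM^m)_{ab}=0$ for all $m\geq0$, $a\in[p]$ and $b\in B_a$.
\end{definition}

By a theorem of \citet{Rado}, subspaces $E_1,\dots,E_p$ contain linearly independent vectors $c_a\in E_a$ if and only if $\dim\sum_{a\in T}E_a\geq|T|$ for all $T$. Taking $E_a=\cK(B_a)^\perp$, admissibility is equivalent to
\begin{equation}\label{eq:rado}
\dim\bigcap_{a\in T}\cK(B_a)\leq p-|T|\qquad\text{for all nonempty }T\subset[p].
\end{equation}
We call a graph \emph{weakly admissible} if $\dim\cK(B)\leq p-|T|$ whenever $B$ and $T$ are disjoint, nonempty, and no arrow goes from $B$ to $T$. This follows from \eqref{eq:rado}, since then $B\subset B_a$ for all $a\in T$.

Finally, $\cG_\infty$ denotes the graph having the arrow $b\to a$ when $(M^m)_{ab}\neq0$ for some $m$.

\subsection{Recordings}

\begin{definition}\label{def:rec}
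Let $Z$ be a $p$-variate process whose generalized spectral density $f_Z$ satisfies \ref{A2}. The process $X$ is a \emph{recording} of the source $Z$, with step $q\in\{1,2,\dots\}$, if $X(t)=\widetilde Z(qt)+\eta(t)$ and the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item Each $\widetilde Z_a$ is obtained from $Z_a$ by a real filter whose transfer function satisfies $H_a(\lambda)\sim c_a(\rmi\lambda)^{\gamma_a}$ as $\lambda\downarrow0$, with $c_a\in\R\setminus\{0\}$ and $\gamma_a\in\R$.
\item The noise $\eta$ is uncorrelated with $Z$, so that
\begin{equation}\label{eq:rec}
f(\lambda)=\frac1q f_{\widetilde Z}\Bigl(\frac\lambda q\Bigr)+f^{\mathrm{err}}(\lambda),\qquad
f^{\mathrm{err}}(\lambda)=\frac1q\sum_{k=1}^{q-1}f_{\widetilde Z}\Bigl(\frac{\lambda+2\pi k}q\Bigr)+f_\eta(\lambda).
\end{equation}
\item For every $a$, $f^{\mathrm{err}}_{aa}(\lambda)=o(f_{aa}(\lambda))$ as $\lambda\downarrow0$.
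\end{enumerate}
\end{definition}

Condition (i) holds with $\gamma_a=0$ for every summable filter with nonzero sum. The filters may therefore be noncausal or noninvertible, and may contain different delays. The noise may be correlated across components. Long memory enters through (iii). If $X$ satisfies \ref{A1} with all $d_a>0$, this condition holds as soon as $f_\eta$ is bounded and $f_{\widetilde Z}$ is bounded outside each neighborhood of $0$, whatever the noise level.

\section{Identification of the Granger graph}\label{sec:ident}

\subsection{Motivations}

Take two series with a common memory parameter, $\Xi_{11}=\Xi_{22}=1$ and $\Xi_{12}=\rmi\nu$, where $0<\nu<1$. Let $X_3$ be the sum of $X_1$ and of a copy of $X_1$ independent of $(X_1,X_2)$. Then
\[
\Xi=\begin{pmatrix}1&\rmi\nu&1\\-\rmi\nu&1&-\rmi\nu\\1&\rmi\nu&2\end{pmatrix},
\qquad
M=\begin{pmatrix}0&\nu&0\\-\nu&0&0\\0&\nu&0\end{pmatrix}.
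\]
The pairs $(1,2)$ and $(3,2)$ have the same phase, so the phases taken one at a time do not distinguish $X_1$ from its noisy version $X_3$. The matrix $M$ does. The graph $\cG_\infty$ consists of the loop $1\leftrightarrow2$ and of the arrows $1\to3$ and $2\to3$. No arrow leaves vertex $3$.

\subsection{Theoretical results}

\begin{theorem}\label{th:class}
Let $\bd\in\R^p$ and let $\Theta$ be positive definite. A graph is the Granger graph of some process satisfying \ref{A1}--\ref{A2} with these parameters if and only if it is admissible for $M$.
\end{theorem}

Our main result describes what a recording says about its source.

\begin{theorem}\label{th:main}
Let $X$ satisfy \ref{A1}, and let $M$ be computed from its parameters.
\begin{enumerate}[label=(\roman*)]
\item If $X$ is a recording of $Z$, then the Granger graph of $Z$ is admissible for $M$.
\item Assume also \ref{A3}. Let $q\geq1$, and suppose that all $d_a$ are positive if $q\geq2$. For every admissible graph, there are a source with this Granger graph and a recording of it, with step $q$, whose generalized spectral density equals $f$. The filter can be chosen causal and common to all components, with nonnegative weights of sum one.
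\end{enumerate}
\end{theorem}

In (ii) the noise may be cross-correlated and may have long memory of lower order. A narrower class of noises could allow more to be identified. We now translate admissibility into properties of the graph.

\begin{corollary}\label{cor:graph}
Let $\Theta$ be positive definite and let $\cG$ be weakly admissible for $M$.
\begin{enumerate}[label=(\alph*)]
\item For each arrow $b\to a$ of $\cG_\infty$, the graph $\cG$ has a directed path from $b$ to $a$.
\item If $\Omega_{ab}\sin(\phi_{ab}-\phi^*_{ab})\neq0$, then each of $a$ and $b$ lies on a directed cycle of $\cG$ or can be reached from one.
\item If $\cK(\{b\})=\R^p$, then $b$ sends an arrow to every other vertex. For fixed $\bd$ and Lebesgue almost every $\Theta$, this holds for all $b$.
\end{enumerate}
In the other direction, every graph containing $\cG_\infty$ is admissible. In particular all graphs are admissible when $J=0$.
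\end{corollary}

Hence $b$ is an ancestor of $a$ in every admissible graph exactly when it is one in $\cG_\infty$. By (c), the absence of any single arrow in the source is a restriction on the observable parameters.

Statement (b) also tolerates unobserved components. Suppose that $Z$ is a subvector of a larger process satisfying \ref{A1}--\ref{A2}. The hypothesis of (b) involves only the pair $(a,b)$ and is unaffected by recording, see \eqref{eq:inv}. The conclusion therefore holds in the Granger graph of the larger process.

\subsection{Approximate power laws}

Real data follow a power law only approximately, and over finitely many octaves. In this subsection \ref{A1} is not assumed. We fix any $\bd$ and any positive definite $\Xi$, and define $g$ and $M$ by \eqref{eq:g} and \eqref{eq:M}. The misfit is measured by the even function
\[
\delta(\lambda)=\bigl\|\log\bigl(\Xi^{-1/2}g(|\lambda|)\,\Xi^{-1/2}\bigr)\bigr\|
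\]
and by its Poisson integral
\[
\Delta(z)=\int_{-\pi}^\pi\delta\,\rmd P_z,\qquad P_z(\rmd\lambda)=\frac{1-|z|^2}{|\rme^{-\rmi\lambda}-z|^2}\,\frac{\rmd\lambda}{2\pi},\qquad|z|<1 .
\]
For a nonempty proper subset $B$ of $[p]$, let $E_B$ be the matrix with columns $e_b$, $b\in B$, and
\[
W_B=\int_\R\bigl(A^{-1}(\rmi y)^{-K}E_B\bigr)\bigl(A^{-1}(\rmi y)^{-K}E_B\bigr)^*\,\frac{\rmd y}{\pi(1+y^2)},
\qquad\omega_B=\|E_B^\top\Xi^{-1}E_B\| .
\]
Let $\mu_B$ be the smallest nonzero eigenvalue of $W_B/\omega_B$. When $p=2$, we also put
\begin{equation}\label{eq:nu}
\rho=\frac{\Omega_{12}}{\sqrt{\Omega_{11}\Omega_{22}}},\qquad
\nu=\frac{\rho\,|\sin(\phi_{12}-\phi^*_{12})|}{\sqrt{1-\rho^2\cos^2(\phi_{12}-\phi^*_{12})}},\qquad
\sigma=\frac1\pi\artanh\nu .
\end{equation}

\begin{theorem}\label{th:band}
Let $X$ satisfy \ref{A2}. If $\Delta(r)<\frac12\log(1+\min_B\mu_B)$ for one $r\in[0,1)$, then the Granger graph of $X$ is weakly admissible for $M$. In particular, if $p=2$ and $\Delta(r)<\frac12\log(1+\nu^2/2)$, each series Granger causes the other.
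\end{theorem}

The number $r$ selects a scale. Under $P_r$, the variable $y=\frac{1+r}{1-r}\tan(\lambda/2)$ has the standard Cauchy distribution. Let $\ell>1$, and suppose that $\delta\leq\delta_0$ on the band $1/\ell\leq|y|\leq\ell$ and $\delta\leq\delta_0+c\,|\log|y||$ elsewhere. Integrating gives $\Delta(r)\leq\delta_0+4c(1+\log\ell)/(\pi\ell)$. So a good fit on a wide band is sufficient, even with polynomial departures outside it.

\section{Causality at long horizons}\label{sec:horizon}

We now measure the strength of the effects. For $T\subset[p]$, let $\Sigma^{(T)}(\theta)$ be the matrix \eqref{eq:Sigma} computed from the principal submatrix $\Xi_{TT}$.

\begin{theorem}\label{th:horizon}
Let $X$ satisfy \ref{A1}--\ref{A2}, and let $a\in T\subset[p]$ with $d_a>1/2$. Then
\begin{equation}\label{eq:limit}
\lim_{h\to\infty}\frac{v_{a|T}(h)}{h^{2d_a-1}}
=\frac1{\pi\,\Gamma(2d_a)}\int_{-\pi/2}^{\pi/2}(2\cos\theta)^{2d_a-2}\,\Sigma^{(T)}_{aa}(\theta)\,\rmd\theta .
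\end{equation}
This limit is the same for $T$ and for $[p]$ if and only if $(M^m)_{ab}=0$ for all $m\geq0$ and $b\notin T$. In particular $F_{b\to a}(h)$ has a limit $F_{b\to a}(\infty)$, which is positive exactly when $b\to a$ is an arrow of $\cG_\infty$.
\end{theorem}

The short-memory part of the spectrum plays no role in the limit. If $|d_a|<1/2$, the theorem applies to forecasts of $X_a(1)+\dots+X_a(h)$, with $d_a+1$ in place of $d_a$ and the same $\Xi$. If $X$ is a recording of $Z$ with $\gamma_a=0$, then $F_{b\to a}(\infty)$ is the same for $Z$ and for $X$, by \eqref{eq:inv}.

The matrices $\Sigma(\theta)$ are the weighted geometric means of $\overline\Xi$ and $\Xi$. The inequality $\Sigma^{(T)}_{aa}\geq\Sigma_{aa}$, which says that more series cannot worsen the forecast, is a case of an inequality of \citet{Ando}. For two series the integral can be evaluated.

\begin{corollary}\label{cor:biv}
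Let $p=2$ and assume \ref{A1}--\ref{A2} with $d_1,d_2>1/2$. With $\sigma$ given by \eqref{eq:nu} and $\{a,b\}=\{1,2\}$,
\[
F_{b\to a}(\infty)=\log\frac{\cosh(\pi\sigma)\,|\Gamma(d_a+\rmi\sigma)|^2}{\Gamma(d_a)^2}
=\sum_{k\geq0}\log\frac{1+\sigma^2/(k+1/2)^2}{1+\sigma^2/(k+d_a)^2}.
\]
Both limits vanish if $\sigma=0$. Otherwise both are positive, and $F_{2\to1}(\infty)-F_{1\to2}(\infty)$ has the sign of $d_1-d_2$.
\end{corollary}

The sign of $\phi_{12}-\phi^*_{12}$ has no influence. The more persistent series always gains more from the past of the other.

\section{Estimation}\label{sec:estim}

Estimators of $(\bd,\Theta)$, with convergence rates under various conditions, are given by \citet{Robinson}, \citet{Baek} and \citet{AG24}. We take such a rate as a hypothesis.

Condition \eqref{eq:rado} can be written with ranks. Let $L_a$ have the columns $M^me_b$, for $m<p$ and $b\in B_a$. Let $L_T$ be block diagonal with blocks $L_a$, $a\in T$, and let $I_T$ be the vertical stack of $|T|$ identity matrices. The ranges of $L_T$ and $I_T$ intersect in a copy of $\bigcap_{a\in T}\cK(B_a)$, so \eqref{eq:rado} becomes
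\begin{equation}\label{eq:rank}
\rank[L_T\ I_T]-\rank L_T\geq|T|\qquad\text{for all nonempty }T .
\end{equation}

\begin{proposition}\label{prop:estim}
Assume \ref{A1}--\ref{A2}. Suppose that $\bd$ and the Hermitian matrix $(\Theta_{ab}/\sqrt{\Theta_{aa}\Theta_{bb}})$ are estimated from $N$ observations with errors $O_{\mathbb P}(r_N)$, where $r_N\to0$. Let $t_N\to0$ with $r_N/t_N\to0$. Plug these estimates into \eqref{eq:rank}, and replace each rank by the number of singular values above $t_N$. The resulting set of graphs is the set of admissible graphs with probability tending to one. If $d_a>1/2$, the plug-in estimator of $F_{b\to a}(\infty)$ has error $O_{\mathbb P}(r_N)$.
\end{proposition}

The statement is for fixed parameters, and no uniformity is claimed.

\section{Examples}\label{sec:ex}

\subsection{ARFIMA models}

If $(1-\Lag)^{\bd}X$ is a causal and invertible vector ARMA process, then $g$ is continuous at $0$ and $M=0$. All graphs are admissible, and the limits $F_{b\to a}(\infty)$ of Theorem~\ref{th:horizon} vanish. Imposing $\phi=\phi^*$ in a model therefore discards all the causal information described above.

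\subsection{Multivariate fractional Brownian motions}

A multivariate fractional Brownian motion sampled at the integers has $\bd\in(1/2,3/2)^p$. Its spectrum is an aliased power law \citep{Amblard}, which satisfies \ref{A1}--\ref{A2} when $\Theta$ is nonsingular. Let $p=2$. In the time-reversible case $\Theta$ is real, so $\sigma>0$ exactly when $\rho>0$ and $d_1\neq d_2$. Corollary~\ref{cor:biv} then gives a closed form, for an infinite past and long horizons, of the gain noticed by \citet{BYZ}.

If $d_1=d_2=1$, both measures equal $\log(\artanh(\nu)/\nu)$. Each component is then a random walk, whose own past is of no use for its increments. With $\rho=0.8$ and $\phi_{12}=\pm\pi/2$, the past of the other component reduces the limiting error variance by about $27\%$.

\subsection{A singular long-run covariance}

The nonsingularity of $\Theta$ cannot be dropped from the conclusion on loops. Let $\varepsilon$ be an orthonormal white noise in $\R^5$ and $S\neq0$ a real antisymmetric $2\times2$ matrix. Put
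\[
X_1=\varepsilon_1,\qquad X_j=\varepsilon_1+(1-\Lag)\varepsilon_j\ \ (j=2,3),\qquad
\begin{pmatrix}X_4\\X_5\end{pmatrix}=(1-\Lag)^S\begin{pmatrix}\varepsilon_2\\\varepsilon_3\end{pmatrix}+\begin{pmatrix}\varepsilon_4\\\varepsilon_5\end{pmatrix}.
\]
For each $k$, the vectors $(X_1,\dots,X_k)$ and $(\varepsilon_1,\dots,\varepsilon_k)$ span the same past. Arrows thus go from smaller to larger indices, and there is no cycle. Yet $\Xi_{45}=(\rme^{\rmi\pi S})_{12}$ is not real. Here $\bd=0$, and applying $(1-\Lag)^{-d}$ to all components gives a cointegrated example with long memory.

\subsection{Phases in fMRI data}

For two groups of anesthetized rats, \citet{AG24} find that over half of the retained edges have a mean phase exceeding $1.1|\phi^*|$ in absolute value. We have not reanalyzed these data, and delays bias estimated phases at positive frequencies. If such departures from $\phi^*$ modulo $\pi$ persist at frequency zero, and our assumptions hold, they imply feedback in the Granger graph of the neural signals, whatever the hemodynamic responses. Directions should then be read from $M$ rather than from the signs of the individual phases.

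\section{Conclusion}

With a nonsingular long-run covariance, the phases of multivariate long memory have a causal meaning. The matrix $M$ determines which Granger graphs are possible, and this information is preserved by the recordings of Definition~\ref{def:rec}. The support of its powers is the graph of causality at long horizons. Our results concern linear prediction only. The cointegrated case, nonlinear prediction and calibrated tests of \eqref{eq:rank} are not treated here.

\appendix

\section{Proof of Lemma \ref{lem:K}}

The matrix $R=(\Xi+\overline\Xi)/2$ is positive definite and $J_0=R^{-1/2}JR^{-1/2}$ is real antisymmetric. Since $I\pm\rmi J_0$ is positive definite, $\|J_0\|<1$. The first assertion follows from $M=R^{1/2}J_0R^{-1/2}$. The power series $S=\pi^{-1}\arctan J_0$ converges to a real antisymmetric matrix, and $K=R^{1/2}SR^{-1/2}$. The function $\arctan$ is injective on $\rmi(-1,1)$, so by Lagrange interpolation $K$ and $M$ are polynomials in each other.

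The matrix $\cos(\pi S)$ is real, positive definite and commutes with $S$. Put $A=R^{1/2}\cos(\pi S)^{-1/2}$. Then $K=ASA^{-1}$ and $s^KA=A\,\rme^{\rmi\theta S}|s|^S$. Here $|s|^S$ is orthogonal and $\rme^{\rmi\theta S}$ is Hermitian. This gives the boundedness of $s^{\pm K}$, and
\[
(s^KA)(s^KA)^*=A\rme^{2\rmi\theta S}A^\top=R^{1/2}\rme^{2\rmi\theta S}\cos(\pi S)^{-1}R^{1/2}=\Sigma(\theta).
\]
At $\theta=\pm\pi/2$ this is $R^{1/2}(I\pm\rmi J_0)R^{1/2}=R\pm\rmi J$. \qed

We record two consequences. For a row $u$ and a column $x$, the function $t\mapsto u\,\rme^{tK}x$ is entire, with derivatives $uK^mx$ at $0$. Hence
\begin{equation}\label{eq:krylov}
u\,\rme^{tK}x=0\text{ on a set of $t$ having a limit point}\iff uM^mx=0\text{ for all }m\geq0 .
\end{equation}
Next, let $\Lambda$ be real, diagonal and invertible. Replacing $\Xi$ by $\Lambda\Xi\Lambda$ has the effect
\begin{equation}\label{eq:scale}
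J\mapsto\Lambda J\Lambda,\qquad M\mapsto\Lambda M\Lambda^{-1},\qquad\Sigma^{(T)}_{aa}\mapsto\Lambda_{aa}^2\Sigma^{(T)}_{aa}.
\end{equation}
It preserves admissibility (replace $C$ by $C\Lambda^{-1}$) and the ratios of the limits \eqref{eq:limit} for a given $a$.

\section{Properties of the Wold factor}

\subsection{Classical facts}

We use the theorem of \citet{WM} in the following form. Under \ref{A2}, $Y=\Psi(\Lag)\varepsilon$, where $\varepsilon$ is an orthonormal white noise spanning the same past as $Y$. The matrix $\Psi(z)$ has real Taylor coefficients, entries in the Hardy space $\Hd$ of the unit disc and an outer determinant, and $\Psi(\rme^{-\rmi\lambda})\Psi(\rme^{-\rmi\lambda})^*=f_Y(\lambda)$. Conversely, if $\Psi$ has entries in $\Hd$ and an outer determinant, then $\Psi(\Lag)\varepsilon$ and $\varepsilon$ span the same past.

The next facts are in \citet{Duren}. The Smirnov class $N^+$ is an algebra containing $\Hd$, the outer functions and their reciprocals. A function of $N^+$ whose boundary values are bounded by $1$ is bounded by $1$ in the disc. The polynomial multiples of an outer function of $\Hd$ are dense in $\Hd$ (Beurling's theorem). Finally, the Poisson formula gives, for a bounded analytic row $U$,
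\begin{equation}\label{eq:pyth}
\int|U|^2\,\rmd P_z=|U(z)|^2+\int|U-U(z)|^2\,\rmd P_z .
\end{equation}

Throughout, $s=s(z)=(1-z)/(1+z)$. This maps the disc onto the right half-plane, and $\rme^{-\rmi\lambda}$ to $\rmi\tan(\lambda/2)$. Put
\[
G(z)=(1-z)^{-D}(1-z)^{\bd}\,\Psi(z),\qquad G_0(z)=s^KA=As^S .
\]
The entries of $G^{\pm1}$ are in $N^+$, and $GG^*=g$ on the circle. The matrices $G_0^{\pm1}$ are bounded. On the circle $G_0G_0^*=g_0$, where $g_0=\Xi$ on $(0,\pi)$ and $g_0=\overline\Xi$ on $(-\pi,0)$. In this section only \ref{A2} is assumed.

\subsection{Expression of the Granger graph}

\begin{lemma}\label{lem:AR}
Let $a\neq b$. If the arrow $b\to a$ is absent, then $e_a^\top G(0)G(z)^{-1}e_b\equiv0$. The converse holds when $G^{\pm1}$ is bounded and $D\geq\max_jd_j$.
\end{lemma}

\begin{proof}
Identify $\sum_{k\geq0}u_k\varepsilon(-k)$ with the row $\sum_ku_kz^k$, whose entries are in $\Hd$. Then $\cP_T$ is the closure of the set of rows $U\Psi$, where $U$ is a polynomial row vanishing outside $T$. The projection of $Y_a(1)$ on $\cP_{[p]}$ is
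\[
z^{-1}e_a^\top(\Psi(z)-\Psi(0))=\varphi(z)G(z),\qquad
\varphi(z)=z^{-1}\bigl((1-z)^{D-d_a}e_a^\top-e_a^\top G(0)G(z)^{-1}\bigr).
\]
The arrow is absent exactly when this projection lies in $\cP_{[p]\setminus\{b\}}$. We must compare this with the condition $\varphi_b\equiv0$.

Suppose that $U_n\Psi\to\varphi G$ in $\Hd$, with $(U_n)_b=0$. The convergence is also pointwise in the disc, and $\Psi G^{-1}$ is diagonal. Hence $\varphi_b\equiv0$.

Conversely, let $\varphi_b\equiv0$, under the additional assumptions. Then $\varphi$ is bounded. By Beurling's theorem, there are polynomials with $(U_n)_j(1-z)^{D-d_j}\to\varphi_j$ in $\Hd$ for each $j\neq b$. Put $(U_n)_b=0$. Since $G$ is bounded, $U_n\Psi\to\varphi G$.
\end{proof}

\subsection{Comparison with the exact power law}

\begin{lemma}\label{lem:comp}
The function $\delta$ is integrable. There is a scalar outer function $w$ such that $V=wG^{-1}G_0$ is real on $(-1,1)$, and the singular values of $V(z)$ lie in $[\rme^{-\Delta(z)},1]$ for $|z|<1$. Moreover,
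\begin{equation}\label{eq:comp}
\rme^{-\Delta(z)}\,\Sigma(\arg s)\leq G(z)G(z)^*\leq\rme^{\Delta(z)}\,\Sigma(\arg s).
\end{equation}
Under \ref{A1}, $\Delta(z)\to0$ as $z\to1$ in the disc.
\end{lemma}

\begin{proof}
Since $f_Y$ is integrable, so is $\log^+\|g\|$. Also $\|g^{-1}\|\leq\|g\|^{p-1}/\det g$, so $\log^+\|g^{-1}\|$ is integrable by \ref{A2}. Hence $\delta$ is integrable. Let $w$ be the outer function with boundary modulus $\rme^{-\delta/2}$ and $w(0)>0$. Then $|w(z)|^2=\rme^{-\Delta(z)}$, and $w$ is real on $(-1,1)$ because $\delta$ is even.

Put $\widetilde V=wG_0^{-1}G$. On the circle, $(G_0^{-1}G)(G_0^{-1}G)^*$ has the same eigenvalues as $g_0^{-1}g$, and these lie in $[\rme^{-\delta},\rme^{\delta}]$. So $\|V\|\leq1$ and $\|\widetilde V\|\leq1$ almost everywhere on the circle. For unit vectors $x,x'$, the functions $x^*Vx'$ and $x^*\widetilde Vx'$ are in $N^+$. Both bounds therefore hold in the disc. As $V\widetilde V=w^2I$, the singular values of $V(z)$ and of $\widetilde V(z)$ are at least $\rme^{-\Delta(z)}$. Inequality \eqref{eq:comp} follows from $G=w^{-1}G_0\widetilde V$ and \eqref{eq:Sigma}.

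Under \ref{A1}, $\delta(\lambda)\to0$ as $\lambda\to0$. The Poisson integral of an integrable function converges at a point of continuity, which gives the last assertion.
\end{proof}

The matrix $W_B$ is real, since the change $y\mapsto-y$ conjugates the integrand. By \eqref{eq:krylov}, for a real row $u$,
\begin{equation}\label{eq:ker}
uW_Bu^\top=0\iff uA^{-1}x=0\ \text{ for all }x\in\cK(B).
\end{equation}
In particular $\rank W_B=\dim\cK(B)$. For $r\in[0,1)$, put $s_r=s(r)$ and $O_r=V(r)s_r^{-S}$. This matrix is real, and its singular values lie in $[\rme^{-\Delta(r)},1]$ because $s_r^{-S}$ is orthogonal. The next inequality is the main step.

\begin{lemma}\label{lem:key}
Let $v$ be a real unit row such that $vG(z)^{-1}E_B\equiv0$, and let $u=vO_r$. Then
\[
uW_Bu^\top\leq\omega_B\,(1-|u|^2).
\]
\end{lemma}

\begin{proof}
On the circle write $s=\rmi ys_r$, so that $y$ is standard Cauchy under $P_r$. We have $G_0^{-1}=s_r^{-S}A^{-1}(\rmi y)^{-K}$, and therefore
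\[
uW_Bu^\top=\int|vV(r)G_0^{-1}E_B|^2\,\rmd P_r .
\]
By hypothesis $vVG_0^{-1}E_B=w\,vG^{-1}E_B=0$, so $V(r)$ can be replaced by $V(r)-V$ in this integral. On the circle, $\|G_0^{-1}E_B\|^2=\|E_B^\top g_0^{-1}E_B\|=\omega_B$. By \eqref{eq:pyth} and $\|V\|\leq1$,
\[
uW_Bu^\top\leq\omega_B\int|vV-vV(r)|^2\,\rmd P_r\leq\omega_B\bigl(1-|vV(r)|^2\bigr)=\omega_B(1-|u|^2).\qedhere
\]
\end{proof}

\section{Proofs of the identification results}

\subsection{Proof of Theorem \ref{th:class}: necessity}

As $r\uparrow1$, $\Delta(r)\to0$. Hence $O_r$ converges along a subsequence to an orthogonal matrix $O$. Put $C=G(0)OA^{-1}$, which is real and invertible.

Let $b\in B_a$. By Lemma~\ref{lem:AR}, we may apply Lemma~\ref{lem:key} with $B=\{b\}$ and $v=e_a^\top G(0)/|e_a^\top G(0)|$. In the limit we get $(vO)W_{\{b\}}(vO)^\top=0$. By \eqref{eq:ker}, $(CM^m)_{ab}=0$ for all $m$. \qed

\subsection{Proof of Theorem \ref{th:class}: sufficiency}\label{sec:constr}

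Let $\cG$ be admissible, with matrix $C$, and put $Q_0(z)=C(1-z)^{-K}$. Let $\mathcal Q$ be the set of matrix functions $Q$ with the following properties:
\begin{itemize}
\item $Q$ is analytic in the disc, real on $(-1,1)$, and continuous on the closed disc except at $1$;
\item $Q$ and $Q^{-1}$ are bounded;
\item $Q_{ab}\equiv0$ for $b\in B_a$;
\item $Q(z)-Q_0(z)=O(|1-z|)$.
\end{itemize}
By Lemma~\ref{lem:K} and \eqref{eq:krylov}, $Q_0\in\mathcal Q$. We look for $Q\in\mathcal Q$ such that $Q(0)$ is diagonal and $Q_{ab}\not\equiv0$ for every arrow $b\to a$.

\emph{Step 1.} For small $\epsilon>0$, the function $Q=Q_0+\epsilon(1-z)I$ is in $\mathcal Q$. The principal minors of $Q(0)=C+\epsilon I$ are monic polynomials in $\epsilon$. We choose $\epsilon$ so that none vanishes.

\emph{Step 2.} We modify the rows $a=1,\dots,p$ in turn. Suppose that $Q\in\mathcal Q$, that row $j$ of $Q(0)$ is $\pm e_j^\top$ for $j<a$, and that the other rows of $Q(0)$ are those of $C+\epsilon I$. Put $\kappa(z)=(Q(z)^{-1})_{aa}$. Up to sign, the $(a,a)$ cofactor of $Q(0)$ is the principal minor of $C+\epsilon I$ on $\{a+1,\dots,p\}$, equal to $1$ if $a=p$. Hence $\kappa(0)\neq0$. Let $\tau$ be its sign. Define $Q'$ by replacing row $a$ of $Q$, denoted $Q_a$, by
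\[
Q_a'(z)=\bigl(|\kappa(0)|^{1-z}-\tau(1-z)\kappa(z)\bigr)\,Q_a(z)+\tau(1-z)\,e_a^\top .
\]
This row is bounded, vanishes on $B_a$, and satisfies $Q'_a-Q_a=O(|1-z|)$ and $Q'_a(0)=\tau e_a^\top$. The matrix $Q'Q^{-1}$ differs from the identity only in row $a$, so
\[
\frac{\det Q'(z)}{\det Q(z)}=Q_a'(z)\,Q(z)^{-1}e_a=|\kappa(0)|^{1-z}.
\]
This is bounded away from $0$. Thus $Q'^{-1}$ is bounded and $Q'\in\mathcal Q$. After $p$ steps, $Q(0)$ is diagonal.

\emph{Step 3.} Add $\epsilon'z(1-z)$ to $Q_{ab}$ for every arrow $b\to a$. For small $\epsilon'$ we remain in $\mathcal Q$, and $Q(0)$ is unchanged. Except for finitely many $\epsilon'$, none of these entries vanishes identically.

Now take an integer $D\geq\max(0,d_1,\dots,d_p)$ and put
\[
G=Q^{-1}CA,\qquad\Psi=(1-z)^D(1-z)^{-\bd}G .
\]
Then $\Psi$ is bounded and its determinant is outer. Let $Y=\Psi(\Lag)\varepsilon$, and let $X$ be obtained by summing $Y$ $D$ times. Since $G(0)G^{-1}=Q(0)^{-1}Q$, Lemma~\ref{lem:AR} shows that the Granger graph of $X$ is $\cG$.

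Finally, $G(z)=(1-z)^KA+O(|1-z|)$, and $\arg(1-\rme^{-\rmi\lambda})=(\pi-\lambda)/2$ for $0<\lambda\leq\pi$. By \eqref{eq:Sigma},
\begin{equation}\label{eq:gconstr}
g(\lambda)=\Sigma\Bigl(\frac{\pi-\lambda}2\Bigr)+O(\lambda)=\Xi+O(\lambda).
\end{equation}
As $g^{\pm1}$ is bounded, \ref{A1} and \ref{A2} hold. \qed

\subsection{Proof of Theorem \ref{th:main}}

(i) The matrix $f^{\mathrm{err}}$ is nonnegative, so $|f^{\mathrm{err}}_{ab}|^2\leq f^{\mathrm{err}}_{aa}f^{\mathrm{err}}_{bb}$ and $f^{\mathrm{err}}_{ab}(\lambda)=o(\lambda^{-d_a-d_b})$. By \eqref{eq:rec},
\[
\lambda^{d_a+d_b}\,H_a(\lambda)\,(f_Z)_{ab}(\lambda)\,\overline{H_b(\lambda)}\longrightarrow q^{1-d_a-d_b}\,\Theta_{ab}\qquad\text{as }\lambda\downarrow0 .
\]
Since $H_a(\lambda)\sim c_a(1-\rme^{-\rmi\lambda})^{\gamma_a}$, the source satisfies \ref{A1} with
\begin{equation}\label{eq:inv}
d^Z_a=d_a+\gamma_a,\qquad\Xi^Z=\Lambda\Xi\Lambda,\qquad\Lambda=\Diag\bigl(q^{1/2-d_a}/c_a\bigr).
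\end{equation}
Theorem~\ref{th:class} and \eqref{eq:scale} give the result.

(ii) Let $Z$ be the process of Section~\ref{sec:constr} multiplied by $\Diag(q^{1/2-d_a})$. This does not change its Granger graph. Choose $\alpha\in(0,1)$ with $\alpha\leq\beta$, and with $\alpha\leq2\min_ad_a$ if $q\geq2$. For $0<\lambda\leq\pi$, put $\lambda_k=(\lambda+2\pi k)/q$. We claim that, for some constant $C_1$,
\begin{equation}\label{eq:dom}
\frac1q\sum_{k=0}^{q-1}f_Z(\lambda_k)\leq(1+C_1\lambda^\alpha)\,f(\lambda)\qquad\text{almost everywhere on }(0,\pi].
\end{equation}

Let $\widetilde g$ be obtained from the term $q^{-1}f_Z(\lambda_0)$ as $g$ is obtained from $f$ in \eqref{eq:g}. By \eqref{eq:gconstr}, $\widetilde g$ is bounded and equals $\Xi+O(\lambda)$. By \ref{A3}, we have $\widetilde g-g\leq C_2\lambda^\alpha I\leq C_2c_0^{-1}\lambda^\alpha g$ near $0$. After increasing $C_2$, this holds on $(0,\pi]$, since $\widetilde g$ is bounded and $g\geq0$.

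For $k\geq1$, the distance from $\lambda_k$ to $2\pi\Z$ is at least $\pi/q$, so $f_Z(\lambda_k)$ is bounded. These terms occur only if $q\geq2$, and then $f(\lambda)\geq c_0\Diag(\lambda^{-2d_a})\geq c_1\lambda^{-\alpha}I$ with $c_1>0$. They are thus at most a multiple of $\lambda^\alpha f(\lambda)$. This proves \eqref{eq:dom}.

Apply to every component the filter $\exp(-c(1-\Lag)^\alpha)$, where $c>0$, and let $H$ be its transfer function. Its weights have sum one. They are nonnegative because $1-(1-z)^\alpha$ has nonnegative coefficients. We have $\mathrm{Re}\,(1-z)^\alpha\geq\cos(\pi\alpha/2)|1-z|^\alpha$ on the closed disc, and each $\lambda_k$ is at distance at least $\lambda/q$ from $2\pi\Z$. Hence $|H(\lambda_k)|^2\leq\exp(-C_1\lambda^\alpha)$ for all $k$, once $c$ is large enough. By \eqref{eq:dom},
\[
f_\eta(\lambda)=f(\lambda)-\frac1q\sum_{k=0}^{q-1}|H(\lambda_k)|^2f_Z(\lambda_k)
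\]
satisfies $0\leq f_\eta\leq f$. Extended by conjugation to $\lambda<0$, it is the generalized spectral density of a real process $\eta$, which we take independent of $Z$. The resulting process has density $f$. Finally, $f^{\mathrm{err}}=f-q^{-1}|H(\lambda_0)|^2f_Z(\lambda_0)$ satisfies (iii) of Definition~\ref{def:rec}, because $g-|H(\lambda_0)|^2\widetilde g\to0$. \qed

\subsection{Proof of Corollary \ref{cor:graph}}

(a) Let $T_a$ consist of $a$ and its ancestors in $\cG$, and suppose that its complement $B$ is nonempty. No arrow goes from $B$ to $T_a$, so $\dim\cK(B)\leq|B|$. Thus $\cK(B)$ is spanned by the vectors $e_b$, $b\in B$. It follows that $(M^m)_{ab}=0$ for all $m$ and all $b\notin T_a$.

(b) Suppose that $\cG$ has no cycle inside $T_a$. For $j\in T_a$, row $j$ of $M$ vanishes outside $T_j\subset T_a$, by (a). So the rows supported in $T_a$ form an invariant subspace of $u\mapsto uM$. In a topological order of $T_a$, the restriction to this subspace is triangular. Its diagonal entries are real eigenvalues of $M$, hence zero by Lemma~\ref{lem:K}. The restriction is nilpotent and diagonalizable, so it is zero. Row $a$ of $J=MR$ therefore vanishes. This contradicts $J_{ab}=\Omega_{ab}\sin(\phi_{ab}-\phi^*_{ab})\neq0$. The same argument applies to $b$, since $J_{ba}=-J_{ab}$.

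(c) If $b\to a$ were absent, we would have $\dim\cK(\{b\})\leq p-1$. Next, $\det(e_b,Me_b,\dots,M^{p-1}e_b)$ is a rational function of $(R,J)$. To see that it is not identically zero, order the vertices starting with $b$, and take $R=I$ and $J$ small, antisymmetric and tridiagonal with nonzero subdiagonal entries. The determinant is then that of a triangular matrix with nonzero diagonal. So its zero set is Lebesgue negligible, and $\Theta\mapsto\Xi$ is a linear bijection.

For a graph containing $\cG_\infty$, take $C=I$. \qed

\subsection{Proof of Theorem \ref{th:band}}

Let $B$ and $T$ be disjoint and nonempty, with no arrow from $B$ to $T$. Let $\mathcal L$ be the real span of the rows $e_a^\top G(0)$, $a\in T$. By Lemma~\ref{lem:AR}, $vG^{-1}E_B\equiv0$ for all $v\in\mathcal L$. The space $\mathcal LO_r$ has dimension $|T|$.

Suppose that $\rank W_B=\dim\cK(B)>p-|T|$. Then there is a unit row $v\in\mathcal L$ such that $u=vO_r$ lies in the row space of $W_B$. Lemma~\ref{lem:key} gives $\mu_B|u|^2\leq1-|u|^2$. Since $|u|\geq\rme^{-\Delta(r)}$, we get $\Delta(r)\geq\frac12\log(1+\mu_B)$, a contradiction.

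Now let $p=2$. The last hypothesis of the theorem forces $\nu>0$. We have $\det M=\det J/\det R=\nu^2$, so $M$ has eigenvalues $\pm\rmi\nu$ and $S$ has eigenvalues $\pm\rmi\sigma$. Let $B=\{b\}$ and $x=A^{-1}e_b$, so that $A^{-1}(\rmi y)^{-K}e_b=(\rmi y)^{-S}x$. In an orthonormal eigenbasis of $S$, both coordinates of the real vector $x$ have modulus $|x|/\sqrt2$. The matrix $(\rmi y)^{-S}$ multiplies them by $|y|^{\mp\rmi\sigma}\rme^{\pm\pi\sigma\,\mathrm{sign}(y)/2}$. We also have
\[
\int_\R|y|^{2\rmi\sigma}\frac{\rmd y}{\pi(1+y^2)}=\frac1{\cosh(\pi\sigma)} .
\]
Hence $W_B$ has the eigenvalues $\frac12|x|^2\bigl(\cosh(\pi\sigma)\pm1/\cosh(\pi\sigma)\bigr)$. Their sum is $\omega_B$, because $|(\rmi y)^{-S}x|^2=\omega_B$ for all $y\neq0$. Thus $\mu_B=\frac12\tanh^2(\pi\sigma)=\nu^2/2$ and $\cK(B)=\R^2$. Corollary~\ref{cor:graph}(c) gives both arrows. \qed

\section{Asymptotic behavior of the forecast errors}

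\subsection{Proof of Theorem \ref{th:horizon}}

\emph{The limit.} Every subvector of $X$ satisfies \ref{A1}. It also satisfies \ref{A2}, by Fischer's inequality $\det f\leq\det f_{TT}\det f_{T^cT^c}$ and the integrability of $\log^+\|f\|$. Lemmas~\ref{lem:K} and \ref{lem:comp} are valid in any dimension, including one. It is therefore enough to prove \eqref{eq:limit} for $T=[p]$.

Write $d=d_a$ and
\[
\psi(z)=\sum_{k\geq0}\psi_kz^k=(1-z)^{-D}e_a^\top\Psi(z)=(1-z)^{-d}e_a^\top G(z).
\]
The forecast error of $X_a(h)$ is $\sum_{k<h}\psi_k\varepsilon(h-k)$, so $v_{a|[p]}(h)=\sum_{k<h}|\psi_k|^2$. Let $r=1-\epsilon$ with $\epsilon\downarrow0$, and $z=r\rme^{-\rmi\lambda}$. Parseval's identity gives
\[
\sum_k|\psi_k|^2r^{2k}=\frac1{2\pi}\int_{-\pi}^\pi|1-z|^{-2d}\,\bigl(G(z)G(z)^*\bigr)_{aa}\,\rmd\lambda .
\]
By Lemma~\ref{lem:comp}, there is $\lambda_*>0$ such that $G(z)$ is bounded for $|\lambda|\leq\lambda_*$ and small $\epsilon$. The region $|\lambda|>\lambda_*$ contributes $O(1)$, because $\Psi$ has entries in $\Hd$.

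In the remaining region put $\lambda=\epsilon y$. We have $|1-z|^2=\epsilon^2+4r\sin^2(\lambda/2)\geq c\,\epsilon^2(1+y^2)$ for some $c>0$. For fixed $y$, $(1-z)/\epsilon\to1+\rmi y$, so $G(z)G(z)^*\to\Sigma(\arctan y)$ by \eqref{eq:comp}. As $d>1/2$, dominated convergence and the substitution $y=\tan\theta$ yield
\[
\sum_k|\psi_k|^2r^{2k}\sim\frac{\epsilon^{1-2d}}{2\pi}\int_\R\frac{\Sigma_{aa}(\arctan y)}{(1+y^2)^d}\,\rmd y
\sim\frac{(1-r^2)^{1-2d}}\pi\int_{-\pi/2}^{\pi/2}(2\cos\theta)^{2d-2}\,\Sigma_{aa}(\theta)\,\rmd\theta .
\]
Karamata's Tauberian theorem \citep[Section XIII.5]{Feller} states that if $u_k\geq0$ and $\sum_ku_kx^k\sim c(1-x)^{-\alpha}$ as $x\uparrow1$, with $c,\alpha>0$, then $\sum_{k<h}u_k\sim c\,h^\alpha/\Gamma(\alpha+1)$. With $\alpha=2d-1$, this proves \eqref{eq:limit}.

\emph{The case of equality.} Fix $|\theta|<\pi/2$ and let $s(z_0)=\rme^{\rmi\theta}$. For a bounded analytic row $U$ with $U(z_0)=e_a^\top$, put $\mathcal E(U)=\int Ug_0U^*\,\rmd P_{z_0}$. Applying \eqref{eq:pyth} to $UG_0$,
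\[
\mathcal E(U)=\Sigma_{aa}(\theta)+\int|UG_0-e_a^\top G_0(z_0)|^2\,\rmd P_{z_0}.
\]
The minimum of $\mathcal E$ is thus $\Sigma_{aa}(\theta)$. It is attained only at
\[
U_*=e_a^\top G_0(z_0)G_0^{-1}=e_a^\top\exp\bigl((\rmi\theta-\log s)K\bigr).
\]
The same computation with $\Xi_{TT}$ shows that the minimum over rows vanishing outside $T$ is attained and equals $\Sigma^{(T)}_{aa}(\theta)$. Hence $\Sigma^{(T)}_{aa}(\theta)\geq\Sigma_{aa}(\theta)$, with equality if and only if $U_*$ vanishes outside $T$. By \eqref{eq:krylov}, this means that $(M^m)_{ab}=0$ for all $m$ and all $b\notin T$. The condition does not depend on $\theta$, and the result follows by integration. \qed

\subsection{Proof of Corollary \ref{cor:biv}}

Here $K^2=-\sigma^2I$, so $\cos(tK)=\cosh(t\sigma)I$ for real $t$. The diagonal of $\Sigma(\theta)$ is real, and \eqref{eq:Sigma} gives
\[
\Sigma_{aa}(\theta)=\Omega_{aa}\,\frac{\cosh(2\sigma\theta)}{\cosh(\pi\sigma)},\qquad\Sigma^{(\{a\})}_{aa}(\theta)=\Omega_{aa}.
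\]
The first expression of $F_{b\to a}(\infty)$ follows from \eqref{eq:limit} and Cauchy's beta integral
\[
\int_{-\pi/2}^{\pi/2}(2\cos\theta)^{2d-2}\cosh(2\sigma\theta)\,\rmd\theta=\frac{\pi\,\Gamma(2d-1)}{|\Gamma(d+\rmi\sigma)|^2},\qquad d>1/2 .
\]
For the second, use $\Gamma(d)^2/|\Gamma(d+\rmi\sigma)|^2=\prod_{k\geq0}\bigl(1+\sigma^2/(k+d)^2\bigr)$, a product which equals $\cosh(\pi\sigma)$ at $d=1/2$. When $\sigma>0$, every term of the series is positive and strictly increasing in $d_a$. \qed

\section{Proof of Proposition \ref{prop:estim}}

By \eqref{eq:scale}, we may normalize $\Theta$ to have unit diagonal. The matrices in \eqref{eq:rank} are smooth functions of $(\bd,\Theta)$ near the true value. By Weyl's inequality, their estimated singular values are within $O_{\mathbb P}(r_N)$ of the true ones. With probability tending to one, those estimating zero are below $t_N$ and the others are above $t_N$. There are finitely many graphs and sets $T$, which proves the first assertion.

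The matrix $K$ is an analytic function of $M$ on the set of matrices with spectral radius less than one. Hence $\Sigma^{(T)}(\theta)$ is smooth in $(\theta,\Xi)$. For $d_a>1/2$, we may differentiate \eqref{eq:limit} under the integral sign. So $F_{b\to a}(\infty)$ is continuously differentiable in $(\bd,\Theta)$, which proves the second assertion. \qed

\end{document}
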